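# When Is Fair Multiple Decision Making Tractable? A Classification of All Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When several classifiers run in one system, each changes the data seen by those downstream. Hu, Wu, Zhang and Wu modeled such classifiers as soft interventions and posed their fair design as one constrained optimization problem. We classify all causal graphs by the complexity of solving this problem exactly over finite domains. Two graphical patterns, forks and wide forks, separate three classes. Without a fork, the problem is solvable in polynomial time. With a fork but no wide fork, it is NP-hard in general, but polynomial for every fixed number of groups and decision values. With a wide fork, it is NP-hard even when these numbers are bounded by an absolute constant. Our algorithms find global optima on graphs where backward induction fails. Fairness alone can move a graph from the easiest class to the hardest. This happens in the two-decision example of Hu et al., which we show is hard to approximate even with binary decisions and two groups.

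## 1 Introduction

Automated decisions rarely act in isolation. Consider the example of Hu et al. [10]. A city allocates police by location, policing affects arrest records, and a bank reads those records when it decides on loans. A loan classifier that is fair on historical data may become unfair once the city replaces its classifier. Hu et al. therefore choose all classifiers together, measuring error and fairness after all of them are deployed. They apply a gradient method to a non-convex surrogate of this problem, which does not guarantee a global optimum.

Can the best fair system be found efficiently at all? The difficulty is that the best rule for one decision may depend on the rule for another, and conversely. In the example this circularity is absent without fairness, since the bank just predicts from the record. With fairness, the bank must consider what a record reveals about race, and that depends on the city's classifier.

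In this paper we fix an arbitrary causal graph and take its probability tables as the input. We identify exactly which circular dependences cause hardness. Many do not, because a decision with few values can pass on only a few numbers about the classifier that made it.

**Related work.** Fairness can fail under composition [3, 4]. Our model is that of [10], and its unconstrained version is a limited memory influence diagram [12]. Backward induction solves the *soluble* diagrams, in which strategic relevance [11] is acyclic. Solubility also characterizes the exactness of a linear relaxation [16]. These results delimit particular algorithms and do not make the other graphs hard. Hardness is known for growing graphs of bounded treewidth [13] and for two-agent team problems [17], and several families of decentralized control problems are classified in [7]. We know of no earlier classification of all fixed graphs when actions are few and observations are many.

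We borrow three ideas: conditioning on common information [14], enumerating best responses through a low-dimensional parameter [2, 15], and building models along information paths [18]. Our forks are named after the information forks that govern decidability in distributed synthesis [6].

**Contributions.** We give a graphical criterion, testable in polynomial time, and prove that it determines the complexity of fair multiple decision making. Its tractable side includes graphs with mutually dependent classifiers whose inputs are not nested. On that side, near-optimal fair classifiers can be learned efficiently from one static dataset. We also show that fairness never changes the class of a graph in which every classifier reads the protected attribute.

## 2 Preliminaries

Capital letters denote variables, bold capitals denote sets of attributes or inputs, and lower case letters denote values. The ancestor set $\mathrm{An}(V)$ includes $V$. A path may consist of one vertex.

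### 2.1 Structural Causal Model

A causal graph $\mathcal G$ is a directed acyclic graph on a protected attribute $S$, other attributes $\mathbf X$, and decisions $Y_1,\dots,Y_l$, numbered in topological order. From now on, "attribute" means a member of $\mathbf X$. As in [10], the model is Markovian and $S$ has no parents.

The graph describes the system after deployment, so the parents of $Y_k$ are the inputs $\mathbf Z_k\subseteq\{S\}\cup\mathbf X$ that its classifier reads. A *profile* $h=(h_1,\dots,h_l)$ acts by the soft interventions $Y_k=h_k(\mathbf Z_k)$. It induces the distribution

$$P_h=P(s)\prod_{X\in\mathbf X}P(x\mid \mathsf{pa}_X)\prod_{k}\mathbb 1_{y_k=h_k(\mathbf z_k)} .$$

We refer to $Y_k$ by its index, and write $i\prec k$ if $Y_i$ is a proper ancestor of $Y_k$.

### 2.2 Fair Classification

Each decision has a loss $c_k(\mathbf z_k,y_k)\in[0,1]$, and the risk is $R(h)=\sum_k\mathbb E_h[c_k(\mathbf Z_k,Y_k)]$. The classification error of [10] is the case $c_k(\mathbf z,y)=1-P(\text{label}=y\mid\mathbf z)$.

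An *audited event* is a set $E$ of values of one decision $Y_k$, such as "loan granted". Following [1], we allow a *mixture* $\rho$, that is, a probability distribution over profiles.

**Definition 1.** *A mixture $\rho$ is fair at threshold $\tau\ge0$ if, for every audited event and all groups $s,s'$,*

$$\mathbb E_{h\sim\rho}\big[P_h(Y_k\in E\mid do(s))-P_h(Y_k\in E\mid do(s'))\big]\le\tau .$$

With binary $S$ and $Y_k$, this is the total effect criterion of [10]. Constant classifiers are always fair.

## 3 Classifying Causal Graphs for Making Multiple Decisions

### 3.1 Problem Formulation

**Problem Formulation 1.** *Fix $\mathcal G$. An instance of $\mathrm{FAIR}(\mathcal G)$ gives finite domains, rational probability and loss tables with $P(s)>0$, a list of audited events, and $\tau$. The task is to find a fair mixture minimizing $\mathbb E_{h\sim\rho}R(h)$. In $\mathrm{FAIR}_q(\mathcal G)$, the variable $S$ and every decision take at most $q$ values.*

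Attribute domains are unbounded in both problems. Evaluating a profile takes polynomial time, but there are exponentially many profiles.

### 3.2 Deriving the Graphical Criterion

A classifier can recompute any upstream decision whose inputs it reads. We therefore define the family of a decision as

$$F_k=F(Y_k)=\{Y_k\}\cup\mathbf Z_k\cup\{Y_m: m\prec k,\ \mathbf Z_m\subseteq\mathbf Z_k\}.$$

For any other node, $F(V)$ consists of $V$ and its parents. Let $M_n$ be the undirected graph on $\mathrm{An}(Y_n)$ in which two nodes are adjacent when they lie together in $F(V)$ for some $V\in\mathrm{An}(Y_n)$.

A classifier cares about downstream decisions because of their losses, and about $S$ because of fairness. This leads to the following variant of strategic relevance.

**Definition 2.** *Distinct decisions $i,k$ **interact** if $i,k\preceq n$ for some $n$. For such an $n$, decision $k$ **relies on** $i$ through $n$ if $M_n$ has a path from $F_i$ to $\{S,Y_n\}$ with no vertex in $F_k$. Two decisions are **coupled** if each relies on the other. Decision $k$ **screens** $i$ if they interact and $k$ does not rely on $i$ through any $n$.*

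**Definition 3.** *A **fork** is a sequence of distinct decisions $i=k_0,\dots,k_r=j$, with $r\ge1$ and consecutive members coupled, together with $U\in\mathbf Z_i\setminus\mathbf Z_j$ and $V\in\mathbf Z_j\setminus\mathbf Z_i$ that are both read by all of $k_1,\dots,k_{r-1}$.*

*The fork is **wide** if $U,V\in\mathbf X$ and either*

- *$r\ge2$, or*
- *for some $n\succeq i,j$, a path in $M_n$ joins $U$ to $V$ within $\mathbf X\setminus(\mathbf Z_i\cap\mathbf Z_j)$.*

Each end of a fork knows something the other does not. In a wide fork, these two pieces of information can be compared without being squeezed through $S$ or a decision value.

### 3.3 Complexity Classification

**Theorem 1.** *There is an absolute constant $q_0$ such that the following holds for every causal graph $\mathcal G$.*

1. *If $\mathcal G$ has no fork, then $\mathrm{FAIR}(\mathcal G)$ is solvable in polynomial time.*
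2. *If $\mathcal G$ has a fork but no wide fork, then $\mathrm{FAIR}_q(\mathcal G)$ is solvable in polynomial time for every fixed $q$, and $\mathrm{FAIR}(\mathcal G)$ is NP-hard.*
3. *If $\mathcal G$ has a wide fork, then $\mathrm{FAIR}_{q_0}(\mathcal G)$ is NP-hard.*

*Hardness holds for each fixed rational $\tau\in(0,1/2]$, already for deciding whether a fair mixture of risk zero exists.*

*Proof Sketch.* Linear programming removes the constraints. We split the decisions into blocks and solve the blocks in order. When there is no wide fork, each nontrivial block shares an input, and we recurse on its values. The unsolved decisions either do not affect the block's optimum, or affect it through a vector of fixed dimension. Hence polynomially many candidate solutions suffice. Conversely, the two ends of any fork can be made to supply a truth assignment and a satisfied literal in each clause. The supplementary material gives the full proof. □

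The class of $\mathcal G$ can be found in time polynomial in $|\mathcal G|$, by reachability tests for each $(i,j,U,V)$.

**Corollary 1.** *For instances with no audited events, Theorem 1 holds with $\{S,Y_n\}$ replaced by $\{Y_n\}$ in Definition 2. In particular, fairness does not change the class of a graph in which all classifiers read $S$.*

*Proof.* The algorithms use the target $S$ only because the objective (1) below may depend on $S$. The reduction uses audited events only when a path ends at that target. Finally, if $S\in F_k$, no path avoiding $F_k$ ends at $S$. □

**Corollary 2.** *Fix $q$ and a graph with no wide fork, and suppose the losses are known. Let the data be i.i.d. records from the same model under historical decision rules. Suppose that each group, and each decision value given all earlier variables, has probability at least $\kappa$. With polynomially many samples and steps in the instance size, $1/\kappa$, $1/\epsilon$ and $1/\delta$, one can find, with probability $1-\delta$, a mixture that is fair at $\tau+\epsilon$ and has risk at most $\epsilon$ above the optimum at $\tau$.*

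*Proof.* Let $\hat P$ use the empirical tables from $N$ records. Since $P_h\le\kappa^{-l}P_{\rm obs}$, coupling the variables in topological order gives

$$\sup_h\mathrm{TV}(P_h,\hat P_h)\le\kappa^{-l}\sum_{V\in\{S\}\cup\mathbf X}\mathbb E_{\rm obs}\,\mathrm{TV}\big(P(\cdot\mid\mathsf{pa}_V),\hat P(\cdot\mid\mathsf{pa}_V)\big).$$

Each summand is at most the $\ell_1$ error of the empirical law of $F(V)$, whose mean is at most $\sqrt{|\mathrm{Dom}\,F(V)|/N}$. So, for polynomial $N$, all risks and total effects are accurate to $\epsilon/2$ with probability $1-\delta$. Solve the empirical instance at threshold $\tau+\epsilon/2$. □

## 4 The Toy Model

After deployment, the example of [10] is the chain $S\to X_1\to Y_1\to X_2\to Y_2$ with the extra arc $X_1\to X_2$. The bank relies on the city through the path $X_1-S$. Small changes to this graph produce all three classes.

| Variant | Pattern | Class |
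|---|---|---|
| No fairness constraints | no fork | 1 |
| $h_2$ also reads $S$ | no fork | 1 |
| Arc $X_1\to X_2$ deleted | fork, not wide | 2 |
| As in [10] | wide fork | 3 |

For the original graph, hardness needs nothing beyond the binary setting of [10].

**Proposition 1.** *In the toy model, let $S,Y_1,Y_2$ be binary, let the losses be classification errors, and audit both decisions at a fixed rational $\tau\in[0,1/3]$. It is NP-hard to find a fair mixture with risk within $1/205$ of the optimum.*

*Proof.* Take a graph whose maximum cut contains a fraction $\omega\ge1/2$ of its edges. For each edge $v$, give its two endpoints $u$ opposite signs $\sigma_{uv}$. Code binary variables by $\pm1$, and let $S$ be uniform. The label of $Y_1$ is a fair coin. The population has two parts.

- With probability $1/3$, set $X_1=(u,S)$, where $u$ is drawn proportionally to its degree. Set $X_2=(v,\sigma_{uv}Y_1)$ for a uniform edge $v\ni u$. The label of $Y_2$ is a fair coin.
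- With probability $2/3$, set $X_1=X_2=(\star,S)$. The label of $Y_2$ is $-S$.

Put $a_u=(h_1(u,1)-h_1(u,-1))/2$ and $b_v=(h_2(v,1)-h_2(v,-1))/2$. On the first part, the mean of $SY_2$ is $g=\mathbb E[\sigma_{uv}a_ub_v]$. Its maximum over $a,b\in[-1,1]$ is attained at signs and equals $\omega$.

Let $e$ be the error rate of $Y_2$ on the second part. The risk is $2/3+2e/3$, and the total effect on $Y_2$ is $\mathbb E[SY_2]=g/3+2(2e-1)/3$. Fairness therefore forces risk at least $1-(\omega+3\tau)/6$.

This bound is attained. Take an optimal pair of signs $(a,b)$ or its negative with equal probability, and set $h_1(u,s)=a_us$ and $h_2(v,z)=b_vz$. On the second part, let $h_1$ be constant and mix so that $e=(2-\omega-3\tau)/4$. The two total effects are then $0$ and $-\tau$.

An error of $1/205$ in risk would thus approximate $\omega$ within the factor $1-12/205>16/17$, which is NP-hard [9]. □

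## 5 Conclusions and Future Work

Forks and wide forks determine when interacting fair classifiers can be optimized exactly. The algorithms range over all classifiers on explicitly given domains, and their exponents depend on $\mathcal G$ and, in class 2, on $q$. Restricted hypothesis classes are not covered.

The algorithms apply to binary decisions, but Theorem 1 does not classify graphs with a wide fork when $q<q_0$. Some threshold is necessary unless P = NP. To see this, isolate $S$ and take $U\to V$, $U\to Y_1$, $V\to Y_2$ and $(Y_1,Y_2)\to X\to Y_3$. This graph has a wide fork. After $h_3$ is optimized pointwise, the risk consists of unary terms and $\sum_{u,v}P(u,v)f(h_1(u),h_2(v))$. For $q=2$, the function $f$ is submodular after possibly relabeling $Y_2$, so a minimum cut solves the problem. Describing all such binary exceptions remains open.

## Broader Impact

The criterion tells a designer which choices of classifier inputs permit exact joint optimization. That reading the protected attribute can ease computation does not settle whether doing so is lawful or appropriate. All guarantees assume a correct causal graph.

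---

# Supplementary Material

## A Proof of Theorem 1

Sections A.1–A.4 give the algorithms. Sections A.5 and A.6 prove hardness.

### A.1 Removing the Constraints

Since $S$ is a root, $P_h(Y_k\in E\mid do(s))=P_h(Y_k\in E,S=s)/P(s)$. Constraints on $Y_k$ are vacuous unless $S\in\mathrm{An}(Y_k)$, and we drop the vacuous ones.

Our problem is a linear program with one variable per profile, polynomially many other constraints, and coefficients of polynomial bit length. The ellipsoid method solves such a program in polynomial time, given a polynomial-time separation oracle for its dual [8]. Here separation amounts to minimizing over profiles an objective

$$L=\sum_n\mathbb E[g_n],\tag{1}$$

where $g_n$ is a rational table in $\mathbf Z_n$, $Y_n$ and, if $S\in\mathrm{An}(Y_n)$, also $S$. It remains to minimize (1).

Put $I_k=F_k\setminus\{Y_k\}$. A *rule* for $k$ is a conditional distribution of $Y_k$ given $I_k$. If $Y_m\in I_k$, then $I_m\subseteq I_k$ and $\mathbf Z_m\subseteq\mathbf Z_k$. Substitution therefore turns deterministic rules into a profile with the same distribution, and we may minimize over deterministic rules. Stochastic rules serve only as a tool.

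The term $\mathbb E[g_n]$ is a sum, over values of $\mathrm{An}(Y_n)$, of $g_n$ times one factor with scope $F(V)$ for each $V\in\mathrm{An}(Y_n)$.

Let $K$ be a set of decisions, let $W\subseteq\bigcap_{k\in K}I_k$, and let $w$ be a value of $W$. A *$w$-plan* specifies deterministic rules for $K$ on the inputs with $W=w$. Define

$$L_K^w=\sum_{n:\ n\succeq k\text{ for some }k\in K}\mathbb E[g_n\mathbb 1_{W=w}].$$

This depends on the rules of $K$ only through the $w$-plan, while $L-L_K^w$ does not depend on the $w$-plan. Given rules outside $K$, a plan is *optimal* if it minimizes $L_K^w$.

### A.2 Screening

We repeatedly use the following observation.

> (∗) If $V\in\mathrm{An}(Y_n)\setminus\mathrm{An}(Y_k)$, then every directed path from $V$ to $Y_n$ avoids $\mathrm{An}(Y_k)$, and hence avoids $F_k$.

Thus, if $i\not\preceq k$, then $k$ relies on $i$ through every $n\succeq i,k$. It follows that $k$ can screen $i$ only if $i\prec k$. It also follows that coupled decisions rely on each other through one common $n$.

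Suppose that $k$ screens $i$, and let $n\succeq k$. Let $N$ be the set of vertices reachable from $F_i\setminus F_k$ in $M_n-F_k$, and put

$$D=\{Y_i\}\cup\{V\in\mathrm{An}(Y_n):F(V)\cap N\ne\emptyset\},\qquad B=\Big(\bigcup_{V\in D}F(V)\Big)\setminus N .$$

**Lemma 1.**

*(a) We have $D\subseteq\mathrm{An}(Y_k)\setminus\{Y_k\}$, and $N,D,B$ do not depend on $n$. Also, $B\subseteq I_k$, and $N$ contains no argument of $g_n$.*

*(b) If $k'\ne i$ is coupled with $k$ but not with $i$, then $k'$ screens $i$, with the same $N,D,B$.*

*Proof.* (a) By screening, $S,Y_n\notin N$. A node of $D$ outside $\mathrm{An}(Y_k)$ would belong to $N$, and (∗) would give $Y_n\in N$. Also $Y_k\notin D$, since $F_k\cap N=\emptyset$. This proves the inclusion.

Every edge meeting $N$ is therefore an edge of $M_k$, so the three sets do not depend on $n$. The inclusion also gives $Y_n\notin D$, so $F_n\cap N=\emptyset$. Finally, for $V\in D$, the set $F(V)$ lies in $N\cup F_k$ and omits $Y_k$.

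(b) Choose $n$ through which $k$ and $k'$ rely on each other. Let $\Pi$ be a path in $M_n-F_k$ from $F_{k'}$ to $\{S,Y_n\}$. As $k$ screens $i$, this path avoids $F_i$. So $i$ relies on $k'$. They are not coupled, so $k'$ screens $i$. Write $N'$ for its reachable set.

The clique $F_{k'}$ cannot meet $N$, for then $\Pi$ would show that $k$ relies on $i$. Hence $N\subseteq N'$. By symmetry $N=N'$, and then $D$ and $B$ agree as well. □

**Lemma 2.** *Let $K$ be connected under coupling, and let all its members screen $i$. Fix the rules outside $K\cup\{i\}$. A $w$-plan that is optimal when $i$ acts uniformly at random is optimal for every rule of $i$.*

*Proof.* By Lemma 1, all members of $K$ have the same $N,D,B$, and none belongs to $D$. Sum out $N$ in each term of $L_K^w$. The factors of $D$ produce one function $\mu(b)\ge0$ of $B$, which is the same in every term and independent of the plan. Thus

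$$L_K^w=\sum_b\mu(b)L_b,$$

where $L_b$ does not involve the rule of $i$. Every member of $K$ has $B$ among the inputs of its rule, so different $L_b$ involve disjoint entries of the plan. A plan is therefore optimal exactly when it minimizes each $L_b$ with $\mu(b)>0$. The support of $\mu$ under the uniform rule contains its support under any other rule. □

### A.3 Blocks

For $W\subseteq\mathbf X$, call $i,j$ *$W$-connected* if, for some $n\succeq i,j$, a path in $M_n$ joins $\mathbf Z_i$ to $\mathbf Z_j$ within $\mathbf X\setminus W$.

We use the word *linked* in one of two senses: (I) interacting, or (II) $W$-connected. The *blocks* of $K$ are its connected components under the relation "coupled and linked". We list blocks in decreasing order of their smallest index. "Earlier" and "later" refer to this list.

**Lemma 3.** *In either sense, if a member $i$ of a later block is linked to a member of an earlier block $J$, then all members of $J$ screen $i$.*

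*Proof.* We first show that screening spreads through any block. Suppose that $k$ screens and is linked to some $i\in K$ outside its block. Let $k'\in K$ be coupled and linked with $k$. We claim that $k'$ is linked to $i$.

In sense (I), this follows from $i\prec k$. In sense (II), stop the path from $\mathbf Z_i$ at its first vertex in $\mathbf Z_k$. All preceding vertices lie in $N$, so the path lies in $M_k$ by Lemma 1(a). Join it, through the clique $F_k$, to the path from $\mathbf Z_k$ to $\mathbf Z_{k'}$. This proves the claim.

Since $i$ and $k'$ are linked and lie in different blocks, they are not coupled. Lemma 1(b) shows that $k'$ screens $i$. By induction, the whole block of $k$ screens $i$.

Now let $i$ be as in the statement, linked to $k\in J$. They are not coupled, so one screens the other. If $i$ screened $k$, then $k$ would be an ancestor of the whole block of $i$, contrary to the ordering. So $k$ screens $i$, and hence all of $J$ does. □

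**Lemma 4.**

*(a) If there is no fork, each block $J$ in sense (I) has a member $i$ with $\mathbf Z_i\subseteq\mathbf Z_k$ for all $k\in J$.*

*(b) If there is no wide fork, the members of each block $J$ in sense (II) with $|J|\ge2$ read a common attribute outside $W$.*

*Proof.* (a) Take a largest $J'\subseteq J$ that is connected under coupling and has such a member $i$. If $J'\ne J$, some $j\in J\setminus J'$ is coupled to a member of $J'$. By maximality, $\mathbf Z_i$ and $\mathbf Z_j$ are incomparable. Choose $U\in\mathbf Z_i\setminus\mathbf Z_j$ and $V\in\mathbf Z_j\setminus\mathbf Z_i$. All of $J'$ reads $U$. A shortest coupling chain from $j$, through $J'$, to a member not reading $V$ is then a fork.

(b) Two coupled, $W$-connected decisions share an attribute outside $W$. Otherwise their connecting path would give a wide fork with $r=1$.

Take a largest $J'\subseteq J$ that is connected under coupling and whose members share an attribute $U\notin W$. If $J'\neq J$, some $j\in J\setminus J'$ is coupled to some $k\in J'$ and shares with it an attribute $V\notin W$. By maximality, $j$ does not read $U$, and some member of $J'$ does not read $V$. Go from $j$ to $k$, and then within $J'$ to a nearest such member. This is a wide fork with $r\ge2$. □

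### A.4 The Algorithms

**Graphs without a wide fork.** Fix $q$ and use sense (II).

*Claim.* Let all members of $K$ read $W\subseteq\mathbf X$. Let each decision outside $K$ be either *fixed*, with a given rule, or *open*. Assume that no open decision is $W$-connected to a member of $K$. Then, for each $w$, we can compute in polynomial time a list of $w$-plans that contains an optimal plan for every choice of the open rules.

Taking all decisions as $K$, with $W=\emptyset$, and evaluating the list minimizes (1). We prove the claim by induction on $|\mathbf X\setminus W|$.

*Step 1: $K$ is one block.* Suppose its members share no attribute outside $W$. By Lemma 4(b), $K$ is a single decision, and all its attributes lie in $W$. It has at most $q^{q^l}$ plans, and we list them all.

Otherwise, let $A\notin W$ be a shared attribute. Enlarging $W$ to $W\cup\{A\}$ preserves the hypothesis of the claim. Induction gives a list $\mathcal L_a$ of $(w,a)$-plans for each value $a$. The product of these lists is too large, so we prune it.

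Fix a term $n$ of $L_K^w$ and an assignment $\sigma$ to $\mathrm{An}(Y_n)\setminus\mathbf X$. In each factor, including $g_n$, the attributes outside $W$ form a clique. They therefore lie in one component of the subgraph of $M_n$ induced on $\mathbf X\setminus W$. Let $Q$ be the component containing $A$. Every factor of a member of $K$ in this term meets $Q$. By hypothesis, no factor of an open decision does.

For a $(w,a)$-plan $p$, let $\Phi_{n,\sigma}(a,p)$ be the product of the factors meeting $Q$, summed over $Q\setminus\{A\}$ with $A=a$. Let $\lambda_{n,\sigma}$ be the product of the other factors, summed over their attributes outside $W$. Then

$$L_K^{w,a}(p)=\langle\lambda,\Phi(a,p)\rangle .\tag{2}$$

We can compute $\Phi$. The vector $\lambda$ depends on the open rules, but not on $a$ or $p$, and its dimension is at most the constant $lq^{l+1}$.

Consider the proper hyperplanes $\langle\lambda,\Phi(a,p)-\Phi(a,p')\rangle=0$, for all $a$ and $p,p'\in\mathcal L_a$. In fixed dimension, a hyperplane arrangement has polynomially many full-dimensional cells, which can be enumerated in polynomial time [5]. For each cell, choose a minimizer of (2) from each $\mathcal L_a$, and list the combined plan.

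These choices remain minimizers on the closure of the cell, and the true $\lambda$ lies in some such closure. Each $\mathcal L_a$ contains an optimal plan, and $L_K^w=\sum_aL_K^{w,a}$. So the new list contains an optimal plan.

*Step 2: $K$ has blocks $J_1,\dots,J_t$.* Process the blocks in order. For each listed combination of plans for $J_1,\dots,J_{s-1}$, apply Step 1 to $J_s$ with the following settings.

- Fix the earlier blocks to those plans, extended arbitrarily off $W=w$.
- Fix to the uniform rule each later decision that is linked to a member of $J_s$.
- Declare the remaining later decisions open.

By Lemma 3, we may apply Lemma 2 to these uniform decisions one at a time. The resulting list thus contains an optimal plan for $J_s$, whatever rules the later and open decisions use.

Now fix the original open rules and take any optimal plan for $K$. Replace its parts on $J_1,J_2,\dots$ in turn by listed optimal plans. No replacement increases the objective, so some listed combination is optimal.

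The number of blocks and the recursion depth depend only on $\mathcal G$. Hence list sizes, bit lengths and running time are polynomial. This proves the claim.

**Graphs without a fork.** Now $q$ is unbounded, and we use sense (I). Suppose all rules outside $K$ are fixed, and every outside decision with a non-deterministic rule is an ancestor of all members of $K$. We compute an optimal $w$-plan by induction on $|K|$, the empty case being trivial.

Process the blocks in order. When treating $J$, fix the earlier blocks to their computed plans, extended deterministically. Make the later decisions that interact with a member of $J$ uniform. By Lemma 3, they are screened by, and so are ancestors of, all members of $J$. The other later decisions do not occur in $L_J^w$, and we give them arbitrary deterministic rules. By Lemma 2 and the replacement argument above, it suffices to solve $J$ in this setting.

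Take $i$ from Lemma 4(a), and put $W'=\bigcap_{k\in J}I_k\supseteq W\cup\mathbf Z_i$. We solve separately for each value $w'$ extending $w$.

Consider any $Y_m\in I_i\setminus W'$. Since $\mathbf Z_i$ contains a descendant of $Y_m$, we have $\mathbf Z_m\subsetneq\mathbf Z_i$, so $m\notin J$. Also, $m$ is not an ancestor of all members of $J$, since otherwise $Y_m\in W'$. Its rule is therefore deterministic, and $I_m\subseteq I_i$. By topological induction, $w'$ determines all of $I_i$.

Thus only one entry of the rule of $i$ matters. Try each value of $Y_i$, recurse on $(J\setminus\{i\},W',w')$, and keep the best result. The branching is polynomial and the depth is at most $l$. This completes the algorithmic statements.

### A.5 Tools for Hardness

**The conflict problem.** An instance has finite sets $\mathcal U,\mathcal V$, pairs $\mathcal E\subseteq\mathcal U\times\mathcal V$, maps $\alpha:\mathcal U\to\{1,\dots,6\}$ and $\beta:\mathcal V\to\{0,1\}$, and nonempty lists $\Lambda_v\subseteq\{1,\dots,6\}$. A solution chooses $a_u\in\{0,1\}$ and $b_v\in\Lambda_v$ so that

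$$\text{no }(u,v)\in\mathcal E\text{ has both }a_u=\beta(v)\text{ and }b_v=\alpha(u).\tag{3}$$

This problem is NP-hard by reduction from 3SAT. Replace each variable $x$ by copies $x^1,\dots,x^6$, with $\alpha(x^t)=t$. Force consecutive copies to differ, using $(x^t\vee x^{t+1})$ and $(\neg x^t\vee\neg x^{t+1})$. Replace the $p$-th literal of each original clause by $x^{2p-1}$ if it is $x$, and by $x^{2p}$ if it is $\neg x$.

Each clause $v$ now has literals of one sign, all falsified by a single value $\beta(v)$. Its variables have distinct values of $\alpha$, which form $\Lambda_v$. Let $\mathcal E$ be variable–clause incidence. Condition (3) says that $b_v$ names a satisfied literal of $v$.

**Registers.** The value of each node will be a tuple of *registers*. At $S$ or an attribute, a register is random or computed from available registers. At a decision, it is either *free* or *prescribed* as a function of the inputs and free registers. A decision has loss 1 if it violates a prescription or incurs a penalty specified below, and loss 0 otherwise.

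To *send* a register is to copy it along a directed path. Nodes may perform *checks*. Every node has an *alarm* bit, which is on exactly when one of its checks fails or a parent's alarm is on. The next lemma assumes that prescriptions are obeyed.

**Lemma 5 (hidden channel).** *Let $k$ rely on $m$ through $n$, and let $\gamma$ be a function of $\mathbf Z_m$. We can add checks within $\mathrm{An}(Y_n)$, and at most two registers per node with the same range as $\gamma$, such that:*

1. *No added register lies on a node of $\mathbf Z_k$.*
2. *One added register $\hat\gamma$ lies on $Y_n$ or on $S\in\mathrm{An}(Y_n)$. It equals $\gamma$ whenever $Y_n$ has no alarm.*
3. *The added random registers, called guesses, are independent and uniform. If they all equal $\gamma$, then all added registers equal $\gamma$ and all added checks pass.*

*Proof.* Take a path $w_1,\dots,w_p$ in $M_n-F_k$ from $F_m$ to $\{S,Y_n\}$. Put $V_0=Y_m$. For $1\le s<p$, choose $V_s\in\mathrm{An}(Y_n)$ with $w_s,w_{s+1}\in F(V_s)$. Let $t$ be the first index with $V_t\notin\mathrm{An}(Y_k)$, and put $t=p$ if there is none. Then $w_1,\dots,w_t\in\mathrm{An}(Y_k)\setminus F_k$.

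Give each of these nodes $w_s$ a register $\xi_s$. If $w_s$ is not a decision, $\xi_s$ is a guess. If $w_s=Y_c$, then $c\prec k$ and $\mathbf Z_c\not\subseteq\mathbf Z_k$. In that case, draw the guess at a node of $\mathbf Z_c\setminus\mathbf Z_k$ and copy it to $Y_c$. Guesses drawn at the same node are identified.

Every $V$ with $w_s\in F(V)$ can read $\xi_s$. In particular, a decision that has $Y_c$ in its family reads all of $\mathbf Z_c$.

Put $\xi_0=\gamma$, and let $V_s$ check $\xi_s=\xi_{s+1}$ for $s<t$. If $t<p$, let $V_t$ send $\xi_t$ to $Y_n$ as $\hat\gamma$. This avoids $\mathbf Z_k$ by (∗). If $t=p$, then $w_p=S$, because $Y_n\notin\mathrm{An}(Y_k)\setminus F_k$. We then take $\hat\gamma=\xi_p$. □

**Tests.** A *test* at $Y_n$ is a condition $C(\hat\gamma)$ on $\hat\gamma$ and the registers of $Y_n$. It always includes the requirement that $Y_n$ has no alarm. It *fires* when the condition holds, and we want to forbid firing. If $\hat\gamma$ lies on $Y_n$ or on one of its inputs, we simply penalize firing.

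Otherwise $\hat\gamma$ lies on $S\in\mathrm{An}(Y_n)\setminus\mathbf Z_n$, and we use fairness. Give $S$ a uniform *switch* bit. Take the first attribute on a directed path from $S$ to $Y_n$. It can read the switch and $\hat\gamma$, either directly or from copies on its decision parent. No classifier reads those copies. This attribute draws an *order* and sends it to $Y_n$.

- If the switch is 0, the order is "off".
- If the switch is 1, the order is the value of $\hat\gamma$ with probability $\tau$, "none" with probability $\tau$, and "off" otherwise.

For each value $c$ of $\hat\gamma$, audit the event

$$E_c=\{\text{order}=c\}\cup\{\text{order}=\text{none and }C(c)\}.$$

For a profile that obeys the prescriptions, $P_h(E_c\mid s)$ is

- zero, if $s$ has switch 0;
- at most $\tau$, if $s$ has switch 1 and $\hat\gamma\ne c$;
- $\tau+P_h(\text{order}=\text{none and the test fires}\mid s)$, if $s$ has switch 1 and $\hat\gamma=c$.

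Under either implementation, we obtain two facts.

**(T1)** A profile that obeys the prescriptions and never fires a test is fair, and pays nothing for tests.

**(T2)** In a fair mixture of risk zero, every supported profile almost surely has zero loss, and fires no test when the switch is 1 and all orders are "none".

### A.6 The Reduction

Take a fork $i=k_0,\dots,k_r=j$. Reversing it if necessary, assume $j\not\prec i$. Draw $u\in\mathcal U$ at $U$ and $v\in\mathcal V$ at $V$, independently and uniformly. Give $Y_i$ a free register $a\in\{0,1\}$. Give $Y_j$ a free register $b\in\{1,\dots,6\}$, and penalize $b\notin\Lambda_v$.

For $(u,v)\in\mathcal E$, the *canonical run* is the outcome in which these labels are drawn, all guesses are correct, the switch is 1, and all orders are "none". It has positive probability under any profile of zero loss. In the constructions below, it raises no alarm.

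In each case we show two things. A solution of (3) gives a fair profile of zero risk. Conversely, a profile satisfying (T2) gives a solution of (3).

**Case 1: $r\ge2$.** Each interior decision checks that $(u,v)\in\mathcal E$, and casts a free *vote* in $\{0,1\}$. Every node records the set of votes cast by its ancestors, computed by taking unions over parents. A decision is penalized if this set is $\{0,1\}$. Consecutive interior decisions interact, so zero loss forces all votes in a run to equal one value $x$. We also penalize $Y_i$ if it reads the vote 1 and outputs $a\ne0$.

Let $i$ rely on $k_1$ through $n_1$, and let $j$ rely on $k_{r-1}$ through $n_2$. Use Lemma 5 to transmit $\beta(v)$ from $k_1$, hidden from $i$. Use it again to transmit $\alpha(u)$ from $k_{r-1}$, hidden from $j$. Send $a$ to $Y_{n_1}$ and $b$ to $Y_{n_2}$. Install the tests

$$\text{at }Y_{n_1}:\ x=0\text{ and }a=\hat\beta,\qquad\qquad\text{at }Y_{n_2}:\ x=1\text{ and }b=\hat\alpha .$$

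Given a solution of (3), vote 1 exactly when $a_u=\beta(v)$. Let $j$ output $b_v$. Let $i$ output $a_u$, except that it outputs 0 on reading the vote 1. The first test cannot fire, by the choice of vote. The second cannot fire, by (3). By (T1), this profile is fair and has risk zero.

Conversely, take a profile satisfying (T2). In canonical runs, the input of $i$ is a function of $(u,x)$. Indeed, $i$ sees neither $v$, nor $b$, nor the channel hidden from it, and all registers of the other channel equal $\alpha(u)$. Likewise, the input of $j$ is a function of $(v,x,a)$.

Let $a_u$ be the answer of $i$ at $(u,0)$. Put $a^*(v)=0$ if some interior decision is an ancestor of $i$, and $a^*(v)=\beta(v)$ otherwise. Let $b_v$ be the answer of $j$ at $(v,1,a^*(v))$. If that input never occurs, choose any $b_v\in\Lambda_v$.

Suppose $(u,v)\in\mathcal E$ and $a_u=\beta(v)$. In the canonical run, $x=0$ would fire the first test, so $x=1$. If $i$ reads the vote, it outputs 0. If it does not, its input is the same as at $(u,0)$, and it outputs $\beta(v)$. In both cases $a=a^*(v)$, so $j$ outputs $b_v$. The second test does not fire, so $b_v\ne\alpha(u)$. This proves (3).

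**Case 2: $r=1$ and the fork is wide.** In a graph $M_n$ witnessing wideness, take a shortest path $X_1,\dots,X_p$ from $\mathbf Z_i$ to $\mathbf Z_j$ within $\mathbf X\setminus(\mathbf Z_i\cap\mathbf Z_j)$. Use its ends as $U$ and $V$. Then $p\ge2$, only $X_1$ lies in $\mathbf Z_i$, and only $X_p$ lies in $\mathbf Z_j$.

We may assume that $j$ relies on $i$ through this same $n$. If the path lies in $M_j$, it lies in $M_n$ for every $n\succeq j$, and we choose $n$ accordingly. Otherwise some edge $X_tX_{t+1}$ comes from the family of a node outside $\mathrm{An}(Y_j)$. Then $X_1,\dots,X_t$, followed by that node and the path in (∗), shows the reliance.

Place guesses of $u$ on $X_2,\dots,X_{p-1}$. For each edge of the path, choose a node of $\mathrm{An}(Y_n)$ whose family contains both ends. For the last edge, this node checks that the two labels form a pair in $\mathcal E$. For every other edge, it checks that they are equal. Thus the absence of an alarm at $Y_n$ implies $(u,v)\in\mathcal E$.

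Use Lemma 5 to transmit $\alpha(u)$ from $i$, hidden from $j$. Send $a$ from $Y_i$ to $Y_n$, and send $b$ and $\beta(v)$ from $Y_j$ to $Y_n$. Install the test

$$a=\beta(v)\text{ and }b=\hat\alpha .$$

If $i$ and $j$ follow a solution of (3), the test never fires, and (T1) applies.

Conversely, take a profile satisfying (T2). In canonical runs, the input of $i$ is a function of $u$, since $j\not\prec i$. The input of $j$ is a function of $(v,a)$. Let $a_u$ be the answer of $i$ at $u$. Let $b_v$ be the answer of $j$ at $(v,\beta(v))$, or any member of $\Lambda_v$ if that input never occurs. A pair violating (3) would fire the test in its canonical run. Hence (3) holds.

**Case 3: $r=1$ and $q$ is unbounded.** Choose $n$ through which $j$ relies on $i$. Use Lemma 5 to transmit $u$ itself from $i$, hidden from $j$. Send $a$ from $Y_i$, and $(b,v)$ from $Y_j$, to $Y_n$. Install the test

$$(\hat u,v)\in\mathcal E,\quad a=\beta(v),\quad b=\alpha(\hat u).$$

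A solution of (3) never fires this test. Canonical inputs are again functions of $u$ for $i$ and of $(v,a)$ for $j$, so the converse argument of Case 2 applies unchanged.

**Size of the construction.** In all cases, the number of registers per node is bounded by an absolute constant. Each register has polynomially many values and $\mathcal G$ is fixed, so all tables have polynomial size. Cases 1 and 3 therefore prove that $\mathrm{FAIR}(\mathcal G)$ is NP-hard for every fork.

For a wide fork, we use Case 1 or Case 2. The labels $u,v$ and the guesses of $u$ then lie only on attributes. Every register on $S$ or on a decision has at most eight values. Their domains are thus bounded by an absolute constant $q_0$, which proves part 3 and completes the proof of Theorem 1. □
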